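\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bstar}{\boldsymbol{\beta}^*}
\newcommand{\bhat}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title{The Lasso on Extreme Covariates:\\ A Short Proof with the Sharp Penalty Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

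\begin{abstract}
XLASSO is the Lasso fitted on the angles of the $k$ largest covariate vectors in a sample. We give a short proof of the prediction bound of Clémençon and Sabourin for this estimator. It consists of one comparison of objective values and one form of Markov's inequality, and it calls on no result about the Lasso or about order statistics. A numerical constant in the original statement has to be changed. The bound is announced for penalties $\lambda\ge B+\bar b$, where $B$ is a noise term and $\bar b$ a bias term, and a one-dimensional example shows that this is false. We prove it for $\lambda\ge 2B+\bar b$, with the leading constant reduced from $12$ to $4$, and we show that neither coefficient in this condition can be lowered.
\end{abstract}

\section{Introduction}

Regression on extreme covariates aims at predicting a target $Y$ when the norm of the input $\mb X\in\rset^d$ is unusually large. Only the $k$ observations with largest norm are used for training, so the effective sample size may be small compared with $d$ even when data are plentiful.

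The Lasso \citep{tib96} is the usual remedy for such an imbalance. However, the training points are here selected by a random threshold, and the linear model holds only in the limit. \citet{cs25} deal with both issues in their Theorem~5.1, which bounds the in-sample prediction error of the resulting estimator, XLASSO, at the rate $\|\bstar\|_1\sqrt{\log(d)/k}$.

\medskip
\noindent{\bf Purpose \& contributions.}
We prove this guarantee from first principles. The original argument imports a Lasso theorem \citep[Theorem~11.2]{htw15}. It controls the reordered noise through exchangeability and McDiarmid's inequality. It then locates the random threshold by passing to uniform order statistics and inverting a sub-gamma inequality of \citet[Lemma~3.1.1]{reiss89}.

Two choices make these tools unnecessary. First, we never sort the sample. The selected indices form a set determined by the covariates, and all we need to know about the threshold is that at least $k$ points lie above a fixed level. This count and the noise terms satisfy the same exponential moment bound, so one inequality handles both. Second, we cancel the $\ell_1$ estimation error against the penalty instead of bounding it. This takes a few lines, and it halves the penalty that the imported theorem requires.

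\medskip
\noindent{\bf Scope.}
Theorem~5.1 of \citet{cs25} cannot be proved exactly as printed, because its lower limit on the penalty is too small (Proposition~\ref{prop:sharp}). We prove it with the best possible coefficients in that limit. The model, the confidence level and the quantile level are unchanged, and the error bound is smaller. The result is strictly stronger than what the original argument gives once its constants are repaired (Remark~\ref{rem:compare}).

\medskip
\noindent{\bf Related work.}
Learning from the angles of extreme covariates goes back to \citet{jcs18} for classification and \citet{chs25} for regression. \citet{lds26} study penalized quantile regression in this setting, and \citet{egs26} survey the area, XLASSO included. We know of no proof of the XLASSO bound other than the original one, from which we keep the split of the residual into noise and bias, and the conditioning on the covariates.

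The devices used below are classical, and we claim none of them as new. The cancellation in Lemma~\ref{lem:det} is the standard route to slow rates; see \citet[Theorem~2.15]{rh23} and \citet[proof of Remark~2.1]{hl13}. Slow-rate bounds in which a misspecification error enters through its square appear in \citet{klt11} and \citet{mm11}. The moment computations are those of \citet{che52} and \citet{hoe63}. Replacing an order statistic by a binomial count is routine for nearest neighbour radii, as in \citet{cd14}.

\medskip
\noindent{\bf Outline.}
Section~\ref{sec:back} sets the notation and the probabilistic tool. Section~\ref{sec:xlasso} establishes the guarantee and discusses its constants. The exponential moments are computed in Appendix~\ref{ap:event}. The counterexamples, which play no part in the proof, are checked in Appendix~\ref{ap:sharp}.

\section{Background and Preliminaries}\label{sec:back}

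\subsection{Notations}
Let $\|\cdot\|$ be a norm on $\rset^d$ such that $\|\mb x\|_\infty\le\|\mb x\|$, for instance any $\ell_p$ norm. The coordinates of the angle $\theta(\mb x)=\mb x/\|\mb x\|$ then lie in $[-1,1]$, a property also used by \citet[Appendix~B]{cs25}. Numbered references to that paper are to its arXiv version dated May 2026.

\subsection{Markov's Inequality in Exponential Form}
For a real random variable $Z$ and numbers $v,\ell>0$,
\begin{equation}\label{eq:markov}
\EE\, e^{sZ}\le e^{vs^2/2}\ \text{ for all } s\ge0
\quad\Longrightarrow\quad
\PP\big(Z\ge\sqrt{2v\ell}\,\big)\le e^{-\ell}.
\end{equation}
This is Markov's inequality for $e^{sZ}$ with $s=\sqrt{2\ell/v}$.

\section{Prediction on Extreme Covariates: XLASSO}\label{sec:xlasso}

\subsection{Framework and Linear Model}
We observe independent copies $(\mb X_i,Y_i)_{i\le n}$ of a pair $(\mb X,Y)$ of the following form.

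\begin{assumption}[Linear model with a bias]\label{as:model}
The norm $\|\mb X\|$ has a continuous distribution, and
\[
Y=\theta(\mb X)^\top\bstar+b(\mb X)+\sigma(\mb X)\,\eps .
\]
Here $\bstar\in\rset^d$, the function $b$ is bounded, $0<\sigma\le M_\eps$, and $\eps$ is centered, independent of $\mb X$, with $|\eps|\le1$.
\end{assumption}

\citet{cs25} also ask that $b$ vanish at infinity and that $\sigma$ approach a continuous function of the angle. The proof needs neither condition.

Let $I$ be the set of indices of the $k$ largest norms $\|\mb X_i\|$, and let $\mb W$ be the $k\times d$ matrix with rows $\theta(\mb X_i)^\top$, $i\in I$. Put
\[
\mb y=(Y_i)_{i\in I},\qquad \mb b=(b(\mb X_i))_{i\in I},\qquad \bxi=(\sigma(\mb X_i)\eps_i)_{i\in I},
\]
so that $\mb y=\mb W\bstar+\mb b+\bxi$. For $\lambda>0$, an XLASSO estimator $\bhat$ is any minimizer of
\begin{equation}\label{eq:obj}
\frac1{2k}\|\mb y-\mb W\bbeta\|_2^2+\lambda\|\bbeta\|_1 .
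\end{equation}
Its prediction error is $\rho^2$, where $\rho=k^{-1/2}\|\mb W(\bhat-\bstar)\|_2$.

Fix $\delta\in(0,1)$ and define
\[
B=M_\eps\sqrt{\frac{\log(4d/\delta)}{2k}},\qquad
L=\log(2/\delta),\qquad
\kappa=k+\sqrt{3kL}+3L .
\]
We suppose $\kappa<n$, so that the $1-\kappa/n$ quantile $t$ of $\|\mb X\|$ is defined, and we set
\[
\bar b=\sup_{\|\mb x\|>t}|b(\mb x)| .
\]
In the notation of \citet{cs25}, the numbers $B$, $\kappa$ and $\bar b$ are $B(k,\delta)$, $\tilde k(\delta/2)$ and $\bar b(t_{n,\tilde k(\delta/2)})$. The absolute value in $\bar b$ is omitted in their definition but used in their proof.

\subsection{Statistical Guarantees}
The analysis takes place on an event that does not depend on $\lambda$,
\[
\mathcal E=\big\{\|\mb W^\top\bxi\|_\infty\le 2kB\ \text{ and }\ \|\mb b\|_\infty\le\bar b\big\}.
\]

\begin{lemma}[Comparison with $\bstar$]\label{lem:det}
On $\mathcal E$, for every $\lambda\ge2B$,
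\begin{equation}\label{eq:key}
\rho^2/2\le 2\lambda\|\bstar\|_1+(2B+\bar b-\lambda)\,\rho .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bD=\bhat-\bstar$. The objective \eqref{eq:obj} is no larger at $\bhat$ than at $\bstar$. Expanding the square gives
\begin{align*}
\rho^2/2
&\le k^{-1}\bxi^\top\mb W\bD+k^{-1}\mb b^\top\mb W\bD+\lambda\big(\|\bstar\|_1-\|\bhat\|_1\big)\\
&\le 2B\|\bD\|_1+\bar b\,\rho+\lambda\big(2\|\bstar\|_1-\|\bD\|_1\big),
\end{align*}
where the three terms are bounded by the Hölder, Cauchy--Schwarz and triangle inequalities respectively. Since $|W_{ij}|\le1$, we have $\rho\le\|\bD\|_1$, and hence $(2B-\lambda)\|\bD\|_1\le(2B-\lambda)\rho$.
\end{proof}

\begin{proposition}[The favourable event]\label{prop:event}
Under Assumption~\ref{as:model}, $\PP(\mathcal E)\ge1-\delta$.
\end{proposition}

The proof is two applications of \eqref{eq:markov}; see Appendix~\ref{ap:event}. The guarantee can now be read off \eqref{eq:key}.

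\begin{theorem}[Prediction error of XLASSO]\label{th:main}
Under Assumption~\ref{as:model}, with probability at least $1-\delta$, every minimizer of \eqref{eq:obj} satisfies
\begin{align}
\rho^2&\le 4\lambda\|\bstar\|_1 &&\text{for all }\lambda\ge 2B+\bar b,\label{eq:main}\\
\rho^2&\le 8\lambda\|\bstar\|_1+4\bar b^{\,2} &&\text{for all }\lambda\ge 2B.\label{eq:free}
\end{align}
In particular, if $\bar b\le B$ and $C>1$, then on the same event
\begin{equation}\label{eq:rate}
\frac1k\|\mb W(\bhat-\bstar)\|_2^2\le 24\,C\,M_\eps\|\bstar\|_1\sqrt{\frac{\log(4d/\delta)}{2k}}
\end{equation}
for all $\lambda\in[3B,6CB]$. If moreover $\|\bstar\|_1\ge\bar b/2$, then \eqref{eq:rate} also holds for all $\lambda\in[2B,2CB]$.
\end{theorem}

\begin{proof}
Work on $\mathcal E$. For $\lambda\ge2B+\bar b$, the last term of \eqref{eq:key} is nonpositive, which gives \eqref{eq:main}. For $\lambda\ge2B$, it is at most $\bar b\rho\le\rho^2/4+\bar b^{\,2}$, which gives \eqref{eq:free}. The right-hand side of \eqref{eq:rate} equals $24CB\|\bstar\|_1$. The first range of $\lambda$ is thus covered by \eqref{eq:main}, and the second by \eqref{eq:free} together with $4\bar b^{\,2}\le8B\|\bstar\|_1$.
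\end{proof}

\begin{remark}[Relation to the original statement]\label{rem:compare}
Theorem~5.1 of \citet{cs25} asserts that, with probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] $\rho^2\le12\lambda\|\bstar\|_1$ if $\lambda\ge B+\bar b$;
\item[(b)] \eqref{eq:rate} holds if $\bar b\le B$ and $\lambda\in[2B,2CB]$.
\end{enumerate}
Two factors of $2$ are lost in its derivation. The tail bound in their Appendix~B treats variables in $[-M_\eps,M_\eps]$ as having range $M_\eps$. In addition, their Lemma~5.2 requires $\lambda\ge2k^{-1}\|\mb W^\top(\mb b+\bxi)\|_\infty$, and this factor is not carried into the theorem. After both repairs, their argument gives $\rho^2\le12\lambda\|\bstar\|_1$ for $\lambda\ge4B+2\bar b$. Inequality \eqref{eq:main} halves this lower limit and divides the constant by three.

Assertions (a) and (b) do hold verbatim when $|\eps|\le1/2$: apply \eqref{eq:main} with $2\eps$ and $\sigma/2$ in place of $\eps$ and $\sigma$.
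\end{remark}

\begin{remark}[Tuning]
By \eqref{eq:free}, the choice $\lambda=2B$ requires no knowledge of the bias. With the other parameters fixed, it keeps the rate $k^{-1/2}$ as long as $\bar b=O(k^{-1/4})$, whereas the condition $\bar b\le B$ demands $\bar b=O(k^{-1/2})$.
\end{remark}

\subsection{Sharpness of the Penalty Level}
Given $n$ and $h\ge0$, consider the model with $d=1$ and
\begin{equation}\label{eq:example}
\begin{gathered}
\PP(X>x)=1/x\quad(x\ge1),\qquad \PP(\eps=1)=\PP(\eps=-1)=1/2,\\
\beta^*=0,\qquad \sigma\equiv M_\eps=1,\qquad b(x)=h\,\mb 1\{|x|\le2n\}.
\end{gathered}
\end{equation}
The covariate is regularly varying, $\sigma$ is constant and $b$ vanishes at infinity, so all the model assumptions of \citet{cs25} are met. Also $\bar b=h$, because $t=n/\kappa<2n$. Since $\beta^*=0$, any bound proportional to $\|\bstar\|_1$ fails as soon as $\rho>0$.

\begin{proposition}[Smaller penalties fail]\label{prop:sharp}
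In model \eqref{eq:example}, with $n>\kappa$, we have $\PP(\rho>0)>\delta$ in each of the following cases.
\begin{enumerate}
\item $k=2$, $\delta=1/10$, $h=B$ and $\lambda=2B$.
\item $\lambda=aB+\bar b$ with $0<a<2$ and any $h\ge0$, for $\delta$ small enough and then $k$ large enough.
\item $\lambda=aB+a'\bar b$ with $a>0$ and $0\le a'<1$, for $\delta<1/2$ and $h$ large enough.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:sharp}. Case~1 contradicts both (a) and (b). Case~2 with $h=0$ and Case~3 show that a condition $\lambda\ge aB+a'\bar b$ can suffice in general only if $a\ge2$ and $a'\ge1$, whatever constant replaces $4$ in \eqref{eq:main}. Case~2 with $h=B$ shows that the endpoint $3B$ in Theorem~\ref{th:main} cannot be lowered without a further assumption.

\section{Conclusion}
The prediction guarantee for XLASSO uses only two facts about the selection of extremes. The selection depends on the covariates alone, and with high probability it retains only points above a fixed quantile. Both enter through the same exponential Markov inequality, and a direct comparison of objective values then gives the bound at the sharp penalty level. Like the original result, ours concerns the in-sample error at the slow rate. Fast rates and out-of-sample bounds are not addressed.

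\appendix

\section{Proof of Proposition~\ref{prop:event}}\label{ap:event}

\noindent{\bf Noise.}
For real $u$, convexity gives $e^{u\eps}\le\cosh u+\eps\sinh u$, so $\EE\,e^{u\eps}\le\cosh u\le e^{u^2/2}$. Let $Z$ be one of the $2d$ variables $\pm(\mb W^\top\bxi)_j$. Then $Z=\sum_{i\in I}c_i\eps_i$, where $I$ and the coefficients $c_i\in[-M_\eps,M_\eps]$ depend only on the covariates. Hence
\[
\EE\big(e^{sZ}\mid\mb X_1,\dots,\mb X_n\big)\le\prod_{i\in I}e^{c_i^2s^2/2}\le e^{kM_\eps^2s^2/2}.
\]
Take expectations and apply \eqref{eq:markov} with $v=kM_\eps^2$ and $\ell=\log(4d/\delta)$, for which $\sqrt{2v\ell}=2kB$. Summing over the $2d$ choices of $Z$ gives $\PP(\|\mb W^\top\bxi\|_\infty>2kB)\le\delta/2$.

\medskip
\noindent{\bf Bias.}
The count $N=\#\{i\le n:\|\mb X_i\|>t\}$ is binomial with parameters $n$ and $\kappa/n$. Thus, for $s\ge0$,
\[
\EE\,e^{s(\kappa-N)}=e^{s\kappa}\Big\{1+\frac\kappa n(e^{-s}-1)\Big\}^n\le e^{\kappa(e^{-s}-1+s)}\le e^{\kappa s^2/2}.
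\]
By the definition of $\kappa$,
\[
(\kappa-k)^2=(\kappa-k)\big(\sqrt{3kL}+3L\big)\ge3kL+3L(\kappa-k)=3\kappa L .
\]
So $\kappa-k\ge\sqrt{2\kappa L}$, and \eqref{eq:markov} with $Z=\kappa-N$, $v=\kappa$ and $\ell=L$ gives $\PP(N\le k)\le\delta/2$. When $N>k$, the $k$ largest norms all exceed $t$, and therefore $\|\mb b\|_\infty\le\bar b$.

\medskip
Each of the two conditions defining $\mathcal E$ thus fails with probability at most $\delta/2$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{ap:sharp}

In model \eqref{eq:example}, $\mb W$ is a column of ones. Up to an additive constant, the objective is $(\beta-\bar y)^2/2+\lambda|\beta|$, where $\bar y$ is the mean of the entries of $\mb y$. Hence $\rho=|\widehat\beta|>0$ whenever $\bar y>\lambda$.

By a union bound, the event $\{\max_iX_i\le2n\}$ has probability at least $1/2$. On this event $\bar y=h+\bar\eps$, where $\bar\eps=k^{-1}\sum_{i\in I}\eps_i$. Given the covariates, $\bar\eps$ is a mean of $k$ independent uniform signs. Therefore
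\begin{equation}\label{eq:lower}
\PP(\rho>0)\ge\tfrac12\,\PP(\bar\eps>\lambda-h).
\end{equation}

\noindent{\bf 1.} Here $\lambda-h=B=\sqrt{(\log40)/4}<1$, and $\PP(\bar\eps=1)=1/4$. So \eqref{eq:lower} gives $\PP(\rho>0)\ge1/8>\delta$.

\smallskip
\noindent{\bf 2.} Here $\lambda-h=aB$. By the central limit theorem, as $k\to\infty$ the right-hand side of \eqref{eq:lower} tends to
\[
\tfrac12\,\PP\Big(G>a\sqrt{\log(4/\delta)/2}\Big),
\]
with $G$ standard normal. This limit equals $\delta^{a^2/4+o(1)}$ as $\delta\to0$. Since $a<2$, it exceeds $\delta$ for all small $\delta$.

\smallskip
\noindent{\bf 3.} For large $h$ we have $\lambda-h=aB-(1-a')h<-1$. So \eqref{eq:lower} gives $\PP(\rho>0)\ge1/2>\delta$. \qed

\end{document}
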